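# LOCAL-GLOBAL PROPERTIES AND THE SHAPE OF EFFICIENT FRONTIERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider finitely many continuous criteria on a compact space. We prove that the efficient frontier is an absolute retract, hence contractible, as soon as the weak local minimizers of every proper subfamily of criteria are global. In particular, continuous explicitly quasiconvex problems on compact convex sets have contractible frontiers, whatever the number of criteria. Under the same hypothesis, a weak local maximizer of a group of criteria on the frontier is a weak global minimizer of that group, provided that its removal leaves a noncontractible set. Conversely, a uniform local-global property characterizes the upper images of continuous explicitly quasiconvex problems on compact convex sets of possibly infinite dimension. We deduce that the strong and weak solution sets of linear fractional problems on polytopes are contractible.

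2020 *Mathematics Subject Classification.* 90C29; 90C26; 54C55.

*Key words and phrases.* Multiobjective optimization; Local-global property; Explicit quasiconvexity; Absolute retract.

## 1. Introduction

The topological structure of efficient sets is a classical subject of vector optimization, in which convexity has been the standing tool. The efficient frontier of a closed convex set in $\mathbb R^m$ is contractible whenever it is nonempty (Peleg [20]; see Luc [17, 18] for other cones and spaces). Quasiconvexity alone does not even give connectedness of the efficient set (Warburton [23]).

Between these two cases lie the continuous explicitly quasiconvex criteria on compact convex sets. Connectedness was obtained for three criteria by Daniilidis, Hadjisavvas and Schaible [10], and for any number by Benoist [3] (see also [5]). Contractibility of the frontier was proved by Benoist [4] when one criterion is strictly quasiconvex, and by Benoist and Popovici [6] for three criteria, through simply shaded sets in $\mathbb R^3$. As far as we know, the general case, with four or more criteria, has remained open (cf. Benoist's conjecture, discussed by Huy and Yen [16]).

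Bagdasar and Popovici [1] (see also [2]) proved that componentwise explicitly quasiconvex functions have two extremal properties:

• "*local min - global min*": weak local minimizers are weak global minimizers;

• "*local max - global min*": weak local maximizers lying in the intrinsic core of the domain are weak global minimizers.

They asked how to extend to vector functions Elkin's theorem [12], by which the first property characterizes semistrict quasiconvexity among continuous quasiconvex scalar functions, and they showed that the componentwise extension fails. They also suggested that their results might bear on contractibility [1, Section 4.4 and Remark 5.2].

The purpose of this paper is to show that the first property, imposed on subproblems, governs the shape of the frontier without any convexity. Throughout, the criteria are continuous and the domain is compact.

Section 2 fixes the notation and relates the "*local min - global min*" property to simply shaded sets.

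In Section 3 we prove that the frontier is an absolute retract if every proper subproblem has this property (Theorem 3.2 and Corollary 3.3). This settles the contractibility question for any number of criteria. We also treat countably many criteria and more general ordering cones.

In Section 4 we determine the local homotopy type of such a frontier. We then obtain a "*local max - global min*" property on it, in which a topological core replaces the intrinsic core (Theorem 4.2).

Section 5 contains a vector counterpart of Elkin's theorem. A problem has the same upper image as some continuous explicitly quasiconvex problem on a compact convex set if and only if it has a uniform local-global property (Theorem 5.3). Uniformity is automatic when the frontiers of the problem and of all its subproblems are closed (Corollary 5.5).

Section 6 deals with solution sets of linear fractional problems, and Section 7 with two remaining questions.

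## 2. Preliminaries

2.1. **Multiobjective optimization.** Put $M=\{1,\dots,m\}$. We endow $\mathbb R^m$ with the maximum norm, denote its unit vectors by $e_i$, and put $e=(1,\dots,1)$. The relations $\le$ and $<$ and the operation $\max$ are componentwise; $u\lneq v$ means $u\le v$ and $u\ne v$. For $\emptyset\ne I\subseteq M$ we write $y_I=(y_i)_{i\in I}$.

Unless otherwise stated, $D$ is a nonempty compact topological space and $f:D\to\mathbb R^m$ is continuous. The sets of strong and weak global minimizers are

$$\mathrm{Min}(D|f)=\{x^0\in D\mid\nexists\,x\in D: f(x)\lneq f(x^0)\},$$
$$\mathrm{WMin}(D|f)=\{x^0\in D\mid\nexists\,x\in D: f(x)< f(x^0)\}.$$

Local minimizers are defined by restricting $f$ to a neighborhood. Maximizers, and the sets $\mathrm{Max}(D|f)$ and $\mathrm{WMax}(D|f)$, are defined by passing to $-f$.

The *upper image* of $f$ is $Y_f=f(D)+\mathbb R^m_+$. Writing $\mathrm{Min}\,Y$ for the set of minimal points of $Y$, the *efficient frontier* of $f$ is $\mathrm{Min}\,Y_f=f(\mathrm{Min}(D|f))$.

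Our basic hypothesis is property (P3) of [1], required of the proper subproblems:

**(H)** For every nonempty proper subset $I$ of $M$, each weak local minimizer of $f_I$ is a weak global minimizer of $f_I$.

A real function $h$ on a convex subset of a real topological linear space is *quasiconvex* if $h(x')\le h(x'')$ implies $h\le h(x'')$ on $[x',x'']$. It is *semistrictly quasiconvex* if $h(x')<h(x'')$ implies $h<h(x'')$ on $[x',x''[$, and *explicitly quasiconvex* if it has both properties. For continuous functions the last two notions coincide [1, Proposition 3.2].

*Remark* 2.1. If $D$ is convex and $f$ is componentwise semistrictly quasiconvex, then (H) holds [1, Lemma 4.16]. Indeed, $f_I(x')<f_I(x)$ implies $f_I<f_I(x)$ on $[x',x[$.

2.2. **Shaded sets.** We call a nonempty closed set $Y\subseteq\mathbb R^m$ *admissible* if $Y+\mathbb R^m_+=Y$ and all sections $Y\cap(y-\mathbb R^m_+)$ are compact. Every upper image $Y_f$ is admissible. We use three elementary facts about admissible sets.

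• $y\in\operatorname{int}Y$ if and only if $z<y$ for some $z\in Y$.

• For every $y\in Y$ there is $q\in\mathrm{Min}\,Y$ with $q\le y$ (minimize the sum of the coordinates on the section).

• The function $\tau(y)=\min\{t\in\mathbb R\mid y+te\in Y\}$ is finite and $1$-Lipschitz, and $y+\tau(y)e\in\operatorname{bd}Y$. It vanishes on $\operatorname{bd}Y$.

Following Benoist and Popovici [6], with the order reversed, $Y$ is *simply shaded* if $y,y'\in\operatorname{bd}Y$ and $y\le y'$ imply $y+t(y'-y)\in\operatorname{bd}Y$ for all $t\ge0$. By contraposition, this means that

$$y\in Y,\quad d\ge0,\quad y+d\in\operatorname{int}Y\quad\Longrightarrow\quad y+td\in\operatorname{int}Y\ \text{ for all }t>0.\tag{2.1}$$

**Lemma 2.2.** *For an admissible set $Y$ the following are equivalent:*

1° *$Y$ is simply shaded.*

2° *If $y,y'\in Y$ and $y'_I<y_I$ for some nonempty $I\subseteq M$, then every neighborhood of $y$ contains a point $z\in Y$ with $z_I<y_I$.*

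*Proof.* Assume 1°. Choose $d\ge0$ with $d_I=0$ and $y+d>y'$. By (2.1), $y+td\in\operatorname{int}Y$ for all $t>0$. Take $z=y+td-se$, with $t>0$ small and then $s>0$ small.

Assume 2°. Let $y,d$ be as in (2.1), let $t>0$, and put $I=\{i\mid d_i=0\}$. If $I=\emptyset$, then $y<y+td$. Otherwise, a point $y'\in Y$ with $y'<y+d$ satisfies $y'_I<y_I$. A point $z$ given by 2° and close enough to $y$ then satisfies $z<y+td$. □

**Lemma 2.3.** *If $f$ satisfies* (H)*, then $Y_f$ is simply shaded.*

*Proof.* Let $f(x)\le y$ and $f(x')<y+d$, where $d\gneq0$, and let $t>0$. Put $I=\{i\mid f_i(x)=y_i+td_i\}$. If $I=\emptyset$, then $f(x)<y+td$.

Otherwise $d_I=0$, so that $I\ne M$ and $f_I(x')<y_I=f_I(x)$. By (H), every neighborhood of $x$ contains a point $x''$ with $f_I(x'')<f_I(x)$. By continuity, $f(x'')<y+td$ if the neighborhood is small enough. Thus (2.1) holds. □

2.3. **Topological tools.** A nonempty metrizable space $E$ is an *absolute retract* if and only if every continuous map from a closed subset of a metric space into $E$ extends continuously to the whole space. Absolute retracts are contractible and locally contractible (see Hu [15]). We regard the empty set as noncontractible.

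We also use the *nerve theorem* [14, Corollary 4G.3]: if all nonempty intersections of members of a finite open cover of a metric space are contractible, then the space is homotopy equivalent to the nerve of the cover.

## 3. Contractibility of efficient frontiers

3.1. **Finitely many criteria.** In this subsection $Y$ is an admissible simply shaded set and $E=\mathrm{Min}\,Y$.

As in the convex case [17, 20], we reach $E$ from the interior of $Y$. We let each criterion in turn take half of the improvement that is available to it at no cost to the others. This procedure recalls Raiffa's sequential bargaining scheme [22].

**Proposition 3.1.** *There is a continuous map $r:E\cup\operatorname{int}Y\to E$ such that $r(p)=p$ for $p\in E$ and $r(y)<y$ for $y\in\operatorname{int}Y$.*

*Proof. Step 1: slacks.* For $y\in Y$ and $i\in M$ define

$$\sigma_i(y)=\max\{t\ge0\mid y-te_i\in Y\}.$$

The function $\sigma_i$ is nondecreasing for $\le$. It is upper semicontinuous, because $Y$ is closed. If $z\in Y$ and $z\le y$, then $y-(y_i-z_i)e_i\ge z$, whence

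$$0\le y_i-z_i\le\sigma_i(y).\tag{3.1}$$

Thus $y\in E$ if and only if $\sigma_i(y)=0$ for all $i$.

*Step 2: iteration.* Define $T_i:Y\to Y$ by $T_i(y)=y-\frac12\sigma_i(y)e_i$. Then

$$\sigma_i(T_iy)=\tfrac12\sigma_i(y),\qquad\sigma_j(T_iy)\le\sigma_j(y)\quad(j\ne i).$$

Hence $T=T_m\circ\dots\circ T_1$ satisfies $\sigma_i(Ty)\le\frac12\sigma_i(y)$ for all $i$.

The sequence $(T^ky)$ is nonincreasing and lies in a compact section, so it has a limit $r(y)\in Y$. Since $\sigma_i(r(y))\le2^{-k}\sigma_i(y)$ for all $k$, we have $r(y)\in E$. By (3.1),

$$0\le(T^ky)_i-r_i(y)\le2^{-k}\sigma_i(y)\qquad(k\ge0).\tag{3.2}$$

Take $k=0$. As $\sigma_i$ is upper semicontinuous and vanishes on $E$, the map $r:Y\to E$ fixes every point of $E$ and is continuous at every such point.

*Step 3: continuity in the interior.* Let $y\in\operatorname{int}Y$, so that $\sigma_i(y)>0$. Applying (2.1) at the point $y-\sigma_i(y)e_i$, with $d=\sigma_i(y)e_i$, gives

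$$y-te_i\in\operatorname{int}Y\quad\text{whenever }0\le t<\sigma_i(y).$$

For each such $t$ we therefore have $\sigma_i\ge t$ near $y$. Thus $\sigma_i$ is continuous on $\operatorname{int}Y$, and $T_i$ maps $\operatorname{int}Y$ continuously into itself, strictly decreasing the $i$-th coordinate.

By (3.2), the continuous maps $T^k$ converge to $r$ locally uniformly on $\operatorname{int}Y$. Hence $r$ is continuous there, and $r(y)\le Ty<y$. □

For $v\in(\mathbb R\cup\{+\infty\})^m$ put $E(v)=\{q\in E\mid q<v\}$. These sets are open in $E$.

**Theorem 3.2.** *Let $Y\subseteq\mathbb R^m$ be admissible and simply shaded. The following assertions hold:*

1° *$E=\mathrm{Min}\,Y$ is an absolute retract.*

2° *Every nonempty set $E(v)$ is contractible.*

*Proof.* 1° Let $A$ be a nonempty closed subset of a metric space $Z$, and let $\varphi:A\to E$ be continuous. By Tietze's theorem, $\varphi$ has a continuous extension $G:Z\to\mathbb R^m$. Put

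$$\widehat G(z)=G(z)+\big(\tau(G(z))+\operatorname{dist}(z,A)\big)e.$$

Then $\widehat G=\varphi$ on $A$, and $\widehat G(z)\in\operatorname{int}Y$ for $z\notin A$. Hence $r\circ\widehat G:Z\to E$ is a continuous extension of $\varphi$.

2° Fix $p\in E(v)$. For $q\in E(v)$ put

$$w(q)=\max\{p,q\}+\tfrac12\min\Big\{1,\ \min_{i\in M}\big(v_i-\max\{p_i,q_i\}\big)\Big\}\,e.$$

The map $w$ is continuous, and $\max\{p,q\}<w(q)<v$. The polygonal path from $q$ to $w(q)$ to $p$ stays strictly below $v$. Apart from its endpoints, it lies in $\operatorname{int}Y$. Composing these paths with $r$ contracts $E(v)$ to $p$. □

**Corollary 3.3.** *If $D$ is compact and $f$ is continuous and satisfies* (H)*, then the efficient frontier of $f$ is an absolute retract. This applies to every continuous componentwise explicitly quasiconvex function on a compact convex set.*

*Proof.* Combine Remark 2.1, Lemma 2.3 and Theorem 3.2. □

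*Remark* 3.4. a) The frontier need not be closed, and $D$ need not be connected.

b) The argument of Remark 2.1 works along geodesics. Hence Corollary 3.3 also covers continuous geodesically convex criteria on compact geodesic spaces.

c) Example 5.6 exhibits a frontier covered by Corollary 3.3 that no continuous explicitly quasiconvex problem on a compact convex set can produce.

3.2. **General ordering cones.** We give $\mathbb R^{\mathbb N}$ the product order and the product topology.

**Theorem 3.5.** *Let $D$ be compact and let $f=(f_i)_{i\ge1}:D\to\mathbb R^{\mathbb N}$ be continuous. Assume that, for every finite subfamily of criteria, weak local minimizers are weak global minimizers. Then the set $E$ of minimal points of $f(D)$ is an absolute retract.*

*Proof.* After rescaling, $0\le f_i<1$ for all $i$. The set $Y=f(D)+\mathbb R^{\mathbb N}_+$ is closed and has compact sections. Step 1 and the definition of $T_i$ in Proposition 3.1 carry over unchanged.

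Put $S_k=T_k\circ\dots\circ T_1$ and $R_k=S_k\circ\dots\circ S_1$. For $k\ge i$ we have $\sigma_i(R_ky)\le2^{i-k-1}\sigma_i(y)$. As in Step 2, $R_ky$ decreases to a point $r(y)\in E$, and

$$0\le y_i-r_i(y)\le\sigma_i(y),\qquad0\le(R_ky)_i-r_i(y)\le2^{i-k-1}\sigma_i(y).\tag{3.3}$$

In particular, $r:Y\to E$ fixes the points of $E$ and is continuous at each of them.

Let $Y_n$ be the upper image of $(f_1,\dots,f_n)$, which is simply shaded by Lemma 2.3. Put

$$U_n=\{y\in\mathbb R^{\mathbb N}\mid(y_1,\dots,y_n)\in\operatorname{int}Y_n,\ y_i\ge1\text{ for }i>n\}.$$

Then $U_n\subseteq U_{n+1}\subseteq Y$. On $U_n$, the functions $\sigma_1,\dots,\sigma_n$ are the slacks of $Y_n$. By Step 3, the maps $T_1,\dots,T_n$ send $U_n$ continuously into itself. Hence $R_k$ is continuous on $U_{\max\{n,k\}}\supseteq U_n$. By (3.3), the restriction of $r$ to $U_n$ is continuous.

Let $A$ be a nonempty closed subset of a metric space $Z$, and let $\varphi:A\to E$ be continuous. Extend $\varphi$ to a continuous map $G:Z\to[0,1]^{\mathbb N}$. Define

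$$\rho(z)=\operatorname{dist}(z,A)+\min_{x\in D}\ \sup_{i\ge1}\frac{\max\{f_i(x)-G_i(z),0\}}{i},\qquad\widehat G_i(z)=G_i(z)+i\rho(z).$$

The supremum is a uniform limit of continuous functions of $(x,z)$, so $\rho$ is continuous. Thus $\widehat G$ is a continuous map into $Y$ that agrees with $\varphi$ on $A$.

If $z\notin A$ and $n\rho(z)>1$, then $\widehat G$ maps a neighborhood of $z$ into $U_n$. So $r\circ\widehat G$ is continuous outside $A$. It is continuous at the points of $A$ because $r$ is continuous at the points of $E$. □

**Corollary 3.6.** *Let $L$ be a nonempty set of continuous linear functionals on a locally convex space $V$, such that the cone $C=\{v\mid\ell(v)\ge0\text{ for all }\ell\in L\}$ is pointed. Let $D$ be a compact metrizable convex set. If $f:D\to V$ is continuous and $\ell\circ f$ is explicitly quasiconvex for all $\ell\in L$, then the set of $C$-minimal points of $f(D)$ is an absolute retract.*

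*Proof.* The space $D\times D$ is second countable. Hence countably many of the open sets $\{(x,x')\mid\ell(f(x))>\ell(f(x'))\}$, $\ell\in L$, have the same union as all of them. The corresponding functionals $\ell_i$ determine the order on $f(D)$. As $C$ is pointed and $f(D)$ is compact, $v\mapsto(\ell_i(v))_i$ is both an order isomorphism and a homeomorphism of $f(D)$ onto its image. Apply Theorem 3.5. □

## 4. Extremal properties of efficient frontiers

Again let $Y\subseteq\mathbb R^m$ be admissible and simply shaded, with $E=\mathrm{Min}\,Y$. For $p\in E$, the groups of criteria that can be improved together form a simplicial complex

$$\Sigma(p)=\{\emptyset\ne I\subseteq M\mid\exists\,y\in Y:\ y_I<p_I\}.$$

It is the analogue of a Koszul simplicial complex of a monomial ideal (see Miller and Sturmfels [19]).

**Proposition 4.1.** *Let $p\in E$. The sets $E(v)$ with $v>p$ form a neighborhood base of $p$ in $E$, and each set $E(v)\setminus\{p\}$ is homotopy equivalent to $\Sigma(p)$. In particular, so is $E\setminus\{p\}$.*

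*Proof.* By upper semicontinuity, $\sigma_i(p+\eta e)\to0$ as $\eta\downarrow0$. By (3.1), the diameter of $E(p+\eta e)$ tends to $0$, which proves the first assertion.

No two distinct points of $E$ are comparable. Hence $E(v)\setminus\{p\}$ is the union of the open sets

$$W_i=\{q\in E(v)\mid q_i<p_i\},\qquad i\in M.$$

Their nonempty intersections are contractible by Theorem 3.2 (2°).

If $\bigcap_{i\in I}W_i\ne\emptyset$, then $I\in\Sigma(p)$. Conversely, if $I\in\Sigma(p)$, Lemma 2.2 gives $z\in Y$ with $z<v$ and $z_I<p_I$. Any point of $E$ below $z$ belongs to $\bigcap_{i\in I}W_i$. The nerve of the cover is therefore $\Sigma(p)$, and the nerve theorem applies. □

Define the *topological core* of $E$ by

$$\operatorname{tcr}E=\{p\in E\mid E\setminus\{p\}\text{ is not contractible}\}.$$

Since $E$ is contractible, the core contains every point at which the local homology of $E$ is nonzero. In particular, it contains every point having a neighborhood homeomorphic to a Euclidean space.

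**Theorem 4.2.** *Let $p\in\operatorname{tcr}E$ and $\emptyset\ne I\subseteq M$. If $p$ is a weak local maximizer of $q\mapsto q_I$ on $E$, then it is a weak global minimizer of $y\mapsto y_I$ on $Y$.*

*Proof.* Suppose, on the contrary, that $y_I<p_I$ for some $y\in Y$. Choose $v\in\mathbb R^m$ with $v>p$ such that no $q\in E(v)$ satisfies $q_I>p_I$. Put $P=E(v)\setminus\{p\}$ and $W=\bigcup_{i\in I}W_i$, with $W_i$ as above. Since $I\in\Sigma(p)$, the nerve of $(W_i)_{i\in I}$ is a simplex, so $W$ is contractible. We deform $P$ into $W$.

For $q\in P$ and $t\in[0,1]$ define

$$d_i(q)=\begin{cases}\max\{p_i-q_i,0\}&\text{if } i\in I\\1&\text{if } i\notin I,\end{cases}$$

$$\varepsilon(q)=\tfrac12\min\Big\{1,\ \min_{i\in M}(v_i-q_i),\ \max_{i\in M}(p_i-q_i)\Big\}>0,$$

and put $u(q,t)=q+t\,\varepsilon(q)\,d(q)$.

If $d_i(q)=0$, then $q_i\ge p_i>y_i$. Hence $q+c\,d(q)>y$ for large $c$, and (2.1) shows that $u(q,t)\in\operatorname{int}Y$ for $t>0$. By the choice of $\varepsilon$, we have $u(q,t)<v$, and $u_j(q,t)<p_j$ for any $j$ maximizing $p_j-q_j$. Therefore $r\circ u$ is a homotopy in $P$ that starts at the identity.

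Each $q\in P$ has an index $i\in I$ with $q_i\le p_i$. For this index,

$$r_i(u(q,1))<u_i(q,1)\le p_i.$$

So the homotopy ends in $W$, and $P$ is contractible. By Proposition 4.1, $E\setminus\{p\}$ is contractible too, a contradiction. □

*Remark* 4.3. Let $f$ be continuous and componentwise explicitly quasiconvex on a compact convex set $D\subseteq\mathbb R^n$. Append the $2n$ criteria $\pm x_k$. The new frontier is homeomorphic to $D$, and the intrinsic core of $D$ is carried into its topological core. For such functions, Theorem 4.2 thus recovers [1, Theorem 4.17].

**Corollary 4.4.** *A criterion that is not constant on $E$ cannot attain its maximum over $E$ at a point of $\operatorname{tcr}E$. Consequently, if $E$ is compact and has more than one point, then $E\setminus\{p\}$ is contractible for some $p\in E$.*

*Proof.* Apply Theorem 4.2 with $I$ a singleton. □

*Example* 4.5. The dunce hat is a compact absolute retract whose local homology is nonzero at every point. By Corollary 4.4, it is not homeomorphic to the frontier of any continuous problem on a compact space satisfying (H).

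## 5. Explicit quasiconvexity of upper images

Billera and Bixby [7] characterized the Pareto surfaces of concave problems. We now characterize the upper images of explicitly quasiconvex problems.

We call an admissible set $Y$ *uniformly shaded* if for every $\varepsilon>0$ there is $\delta>0$ such that, for any $y,y'\in Y$, some $z\in Y$ satisfies

$$z\le\max\{y,y'\},\qquad z\le y+\varepsilon e,\qquad z_i\le y_i-\delta\ \text{ whenever }y'_i\le y_i-\varepsilon.\tag{5.1}$$

In words, the criteria that a competitor improves by $\varepsilon$ can be improved by $\delta$ at a cost of at most $\varepsilon$, while respecting every upper bound met by both points.

*Remark* 5.1. For $Y=Y_f$ it suffices to verify this condition for $y,y'\in f(D)$. Indeed, let $y\ge a$ and $y'\ge a'$ with $a,a'\in f(D)$, and let $z,\delta$ correspond to $a,a'$ and $\varepsilon/2$. The first two inequalities of (5.1) are clear.

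Suppose that $y'_i\le y_i-\varepsilon$. If $a_i\le y_i-\varepsilon/2$, then $z_i\le\max\{a_i,a'_i\}\le y_i-\varepsilon/2$. Otherwise $a'_i\le a_i-\varepsilon/2$, and $z_i\le y_i-\delta$. So (5.1) holds with $\min\{\delta,\varepsilon/2\}$.

Let $Y$ be uniformly shaded. Denote by $\delta(\varepsilon)$ half the supremum of the numbers $\delta\in\,]0,\varepsilon]$ that are valid for $\varepsilon$. Then $\delta(\varepsilon)$ is itself valid, and it is nondecreasing in $\varepsilon$. For $s>0$ define

$$\gamma_1(s)=\min\{s,1\},\qquad\gamma_{k+1}(s)=\tfrac12\,\delta\big(\tfrac12\gamma_k(s)\big).$$

These functions are positive and nondecreasing, and $\gamma_{k+1}\le\frac12\gamma_k$. The next lemma merges separate gains in single criteria into a gain in all of them.

**Lemma 5.2.** *Let $Y$ be uniformly shaded and $y\in\mathbb R^m$. Let $z^1,\dots,z^m\in Y$ satisfy $s_i:=y_i-z^i_i>0$ for all $i$. If there are $\pi_1,\dots,\pi_m>0$ such that*

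$$\pi_j\,(z^j_i-y_i)\le\pi_i\,\gamma_m(s_i)^m\qquad\text{for all }i,j\in M,\tag{5.2}$$

*then $y\in\operatorname{int}Y$.*

*Proof.* For nonempty $J\subseteq M$ put $s(J)=\min_{j\in J}s_j$. By induction on $k=|J|$ we construct $z^J\in Y$ with

$$z^J\le\max_{j\in J}z^j,\qquad z^J_i\le y_i-\gamma_k(s(J))\quad\text{for all }i\in J.\tag{5.3}$$

The case $J=M$ then proves the lemma. For $J=\{j\}$ take $z^j$.

Let $k\ge2$. Choose $l\in J$ with $s_l=s(J)$, and put

$$s=s_l,\qquad\theta=\gamma_m(s)\le1,\qquad\gamma=\gamma_{k-1}(s).$$

Consider the directed graph on $J$ with an arc $j\to i$ whenever $z^j_i-y_i>\theta$. Suppose that $l$ lies on a simple cycle, of length $c\le m$. Multiplying the inequalities (5.2) along this cycle cancels the weights $\pi_i$ and gives

$$\theta^c<\prod_{i\text{ on the cycle}}\gamma_m(s_i)^m\le\gamma_m(s_l)^m=\theta^m\le\theta^c,$$

which is impossible. So the graph is not strongly connected, and $J$ splits into nonempty sets $A$ and $B$ with no arc from $A$ to $B$.

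By the induction hypothesis, $a=z^A$ and $b=z^B$ satisfy

$$a_i\le y_i-\gamma\quad(i\in A),\qquad a_i\le y_i+\theta\quad\text{and}\quad b_i\le y_i-\gamma\quad(i\in B).$$

Let $z^J$ be given by (5.1) for the pair $(a,b)$ and $\varepsilon=\gamma/2$. Then $z^J\le\max\{a,b\}\le\max_{j\in J}z^j$. For $i\in J$ there are three cases.

• If $i\in A$, then $z^J_i\le a_i+\gamma/2\le y_i-\gamma/2$.

• If $i\in B$ and $a_i\le y_i-\gamma/2$, then $z^J_i\le\max\{a_i,b_i\}\le y_i-\gamma/2$.

• If $i\in B$ and $a_i>y_i-\gamma/2$, then $b_i\le a_i-\gamma/2$. Hence $z^J_i\le a_i-\delta(\gamma/2)\le y_i+\theta-2\gamma_k(s)$.

Since $\theta\le\gamma_k(s)\le\gamma/2$, we obtain (5.3) in each case. □

**Theorem 5.3.** *Let $D$ be compact, let $f:D\to\mathbb R^m$ be continuous, and put $Y=Y_f$. The following assertions are equivalent:*

1° *$Y$ is uniformly shaded.*

2° *There is a continuous strictly increasing function $g:\mathbb R\to\mathbb R$, with $g(0)=0$, such that for every $y\in\operatorname{bd}Y$ some $\lambda\gneq0$ satisfies*

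$$\sum_{i\in M}\lambda_i\,g(z_i-y_i)\ge0\qquad\text{for all }z\in Y.$$

3° *$Y=Y_F$ for a continuous function $F$ on a compact metrizable convex set, such that both $F$ and $-F$ are componentwise explicitly quasiconvex.*

4° *$Y=Y_F$ for a continuous componentwise explicitly quasiconvex function $F$ on a compact convex set.*

*Proof.* 1° ⇒ 2°. For $s\ge0$ define

$$\omega(s)=\frac1{m+1}\int_0^s\frac{\gamma_m(u)^m}{(1+u)^2}\,du,\qquad g(s)=s,\qquad g(-s)=-\omega(s).$$

Then $g$ is continuous and strictly increasing, and $(m+1)\,\omega(s)\le\gamma_m(s)^m$ for $s>0$.

Fix $y\in\operatorname{bd}Y$, and let $H$ be the convex hull of $\{(g(z_i-y_i))_{i\in M}\mid z\in Y\}$. By the separation theorem, it suffices to show that $H$ does not meet $-\operatorname{int}\mathbb R^m_+$.

Suppose that it does. By Carathéodory's theorem there are $w^0,\dots,w^m\in Y$ and $\alpha_0,\dots,\alpha_m\ge0$ such that, with $t^+=\max\{t,0\}$,

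$$\sum_{k=0}^m\alpha_k\,(w^k_i-y_i)^+<\sum_{k=0}^m\alpha_k\,\omega\big((y_i-w^k_i)^+\big)\qquad\text{for all }i\in M.$$

For each $i$, let $k(i)$ be the index of a largest term on the right-hand side. This term is positive. Put $z^i=w^{k(i)}$ and $\pi_i=\alpha_{k(i)}$, so that $\pi_i>0$ and $s_i=y_i-z^i_i>0$. For all $i,j$ we obtain

$$\pi_j\,(z^j_i-y_i)\le(m+1)\,\pi_i\,\omega(s_i)\le\pi_i\,\gamma_m(s_i)^m.$$

Lemma 5.2 gives $y\in\operatorname{int}Y$, a contradiction.

2° ⇒ 3°. We use implicit means, familiar from betweenness utility theory (Dekel [11]). Let $\Delta$ be the set of Borel probability measures on $f(D)$. It is convex, and it is compact and metrizable in the weak* topology. Put

$$\Phi_i(\mu,t)=\int g(z_i-t)\,d\mu(z).$$

This function is continuous and affine in $\mu$. It is continuous and strictly decreasing in $t$, and changes sign. Let $F_i(\mu)$ be its unique zero in $t$. Then $F_i(\mu)-t$ has the sign of $\Phi_i(\mu,t)$.

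It follows that the sets $\{F_i<t\}$ and $\{F_i>t\}$ are open, so $F_i$ is continuous. Moreover, let $t=F_i(\mu'')$. The affine function $\Phi_i(\cdot,t)$ vanishes at $\mu''$, so it has constant sign on any segment $[\mu',\mu''[$. Hence $F_i$ and $-F_i$ are explicitly quasiconvex.

At the Dirac measure of $z$, the value of $F$ is $z$. Thus $Y\subseteq Y_F$. Suppose that $F(\mu)\notin Y$ for some $\mu$. Then $y=F(\mu)+\tau(F(\mu))e$ is a boundary point of $Y$ with $y>F(\mu)$. So $\Phi_i(\mu,y_i)<0$ for all $i$, whereas integrating the inequality in 2° gives $\sum_i\lambda_i\Phi_i(\mu,y_i)\ge0$. This contradiction shows that $Y_F=Y$.

3° ⇒ 4° is obvious.

4° ⇒ 1°. Let $\Delta$ be the domain of $F$, let $\varepsilon>0$, and write $x_t=(1-t)x+tx'$. By continuity and compactness, there is $t\in\,]0,1[$ such that $F(x_t)\le F(x)+\varepsilon e$ for all $x,x'\in\Delta$. Quasiconvexity gives $F(x_t)\le\max\{F(x),F(x')\}$.

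For each $i$, consider the compact set of pairs $(x,x')$ with $F_i(x')\le F_i(x)-\varepsilon$. On it, the continuous function $F_i(x)-F_i(x_t)$ is positive, by semistrict quasiconvexity. These $m$ functions therefore have a common lower bound $\delta>0$. Thus $z=F(x_t)$ satisfies (5.1) for $y=F(x)$ and $y'=F(x')$, and Remark 5.1 applies. □

*Remark* 5.4. Let $f$ be continuous and componentwise explicitly quasiconvex on a compact convex set $D$. Theorem 5.3 has two consequences for $f$.

a) There is a single function $g$ such that $x^0\in\mathrm{WMin}(D|f)$ if and only if, for some $\lambda\gneq0$,

$$\sum_{i\in M}\lambda_i\,g\big(f_i(x)-f_i(x^0)\big)\ge0\qquad\text{for all }x\in D.$$

For convex problems one may take $g(s)=s$, which is the usual weighted sum theorem.

b) The frontier of $f$ is also the frontier of a problem in the much smaller class considered in [1, Theorem 5.1], where both $F$ and $-F$ are componentwise explicitly quasiconvex. The new domain may be infinite-dimensional.

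**Corollary 5.5.** *Let $D$ be compact and $f$ continuous. Assume that the efficient frontier of $f_I$ is closed for every nonempty $I\subseteq M$. Then assertions* 1°–4° *of Theorem 5.3 hold if and only if $Y_f$ is simply shaded. In particular, they hold under* (H)*.*

*Proof.* Necessity follows from 4°, Remark 2.1 and Lemma 2.3. Conversely, let $Y=Y_f$ be simply shaded. We verify 2°.

Let $E_I$ be the frontier of $f_I$, which is compact. For $s>0$, let $\kappa(s)$ be the minimum of $1$ and of all numbers $\max_{i\in I}(z_i-p_i)$, where

$$\emptyset\ne I\subseteq M,\qquad p\in E_I,\qquad z\in f_I(D),\qquad\max_{i\in I}(p_i-z_i)\ge s.$$

Each of these numbers is positive, because $p$ is minimal. By compactness $\kappa(s)>0$, and $\kappa$ is nondecreasing. Define $g$ as in the preceding proof, now with

$$\omega(s)=\frac1m\int_0^s\frac{\kappa(u)}{(1+u)^2}\,du\le\frac{\kappa(s)}m.$$

Let $y\in\operatorname{bd}Y$. As in the theory of Pareto reducibility (Popovici [21]), choose a nonempty set $I$, minimal under inclusion, such that no $z\in Y$ satisfies $z_I<y_I$.

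We claim that $y_I\in E_I$. Otherwise $z_I\lneq y_I$ for some $z\in Y$, and $J=\{i\in I\mid z_i=y_i\}$ is a nonempty proper subset of $I$. By minimality, some $y'\in Y$ satisfies $y'_J<y_J=z_J$. Lemma 2.2, applied at $z$, then gives a nearby point $z'\in Y$ with $z'_I<y_I$, a contradiction.

Let $z\in f(D)$ and $s=\max_{i\in I}(y_i-z_i)$. If $s\le0$, then every term $g(z_i-y_i)$, $i\in I$, is nonnegative. If $s>0$, then

$$\sum_{i\in I}g(z_i-y_i)\ge\kappa(s)-m\,\omega(s)\ge0.$$

By monotonicity, the sum is nonnegative for all $z\in Y$. So 2° holds, with $\lambda$ the indicator vector of $I$. □

The closedness assumption cannot be dropped.

*Example* 5.6. Let $D=[0,1]^2$ and $f(x)=\big(x_1,\ x_2,\ (1-x_1)(1-x_2)\big)$. We check (H).

• The subfamilies of $(f_1,f_2)$ are linear.

• If $f_3(x)>0$, a small increase of $x_1$ improves $f_3$. Hence the local minimizers of $f_3$ are global.

• If $x$ is not a weak global minimizer of $(f_1,f_3)$, then $x_1>0$ and $f_3(x)>0$. A small increase of $x_2$, followed by a much smaller decrease of $x_1$, improves both criteria. The pair $(f_2,f_3)$ is symmetric.

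So the frontier is an absolute retract. However, (5.1) fails for $y=(1,0,0)$, $y'=(0,1,0)$ and $\varepsilon=1/2$. It would require a point $x\in D$ with $x_1<1$, $x_2\le1/2$ and $f_3(x)\le0$, and there is none. Hence $Y_f$ is not uniformly shaded. Since a frontier determines its upper image, no continuous explicitly quasiconvex problem on a compact convex set has this frontier.

## 6. Applications

We now pass from the frontier to the solution sets. For linear fractional problems on polytopes, Choo and Atkins [9] proved that the weakly efficient set is path-connected, and Yen and Phuong [24] proved that the efficient set is connected.

**Theorem 6.1.** *Let $D\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f:D\to\mathbb R^m$ be continuous and componentwise explicitly quasiconvex. Let $S$ be either $\mathrm{Min}(D|f)$ or $\mathrm{WMin}(D|f)$. If $S$ is locally contractible, then it is contractible.*

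*Proof.* Let $\Theta$ be $\mathrm{Min}\,Y_f$ in the first case and $\operatorname{bd}Y_f$ in the second. Then $\Theta$ is contractible: in the first case by Corollary 3.3, and in the second because $y\mapsto y+\tau(y)e$ retracts $\mathbb R^m$ onto it. Moreover, $f(S)\subseteq\Theta$, and for $p\in\Theta$ the set $\{x\in D\mid f(x)\le p\}$ is a nonempty subset of $S$.

*Step 1: for every open subset $O\supseteq S$ of $D$, the inclusion $S\to O$ is null-homotopic.* This is clear if $O=D$. Otherwise, the function

$$\eta(p)=\min_{x\in D\setminus O}\ \max_{i\in M}\big(f_i(x)-p_i\big)$$

is continuous and positive on $\Theta$. The sets $C(p)=\{x\in D\mid f(x)<p+\eta(p)e\}$ are nonempty convex subsets of $O$. For each $x$, the set $\{p\in\Theta\mid x\in C(p)\}$ is open in $\Theta$. A partition of unity therefore yields a continuous map $\xi:\Theta\to O$ with $\xi(p)\in C(p)$.

For $x\in S$, both $x$ and $\xi(f(x))$ belong to $C(f(x))$. Hence the inclusion is linearly homotopic in $O$ to $\xi\circ f$, which factors through the contractible space $\Theta$.

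*Step 2: conclusion.* A locally contractible subset of $\mathbb R^n$ is an absolute neighborhood retract [15, Chapter V]. The set $S\times\{0\}$ is closed in

$$Z=(S\times\{0\})\cup(D\times\,]0,1]).$$

So there are an open set $N\subseteq D\times\,]-2,2[$ containing $S\times\{0\}$ and a continuous map $\rho:N\cap Z\to S$ with $\rho(x,0)=x$ for $x\in S$. Put

$$h(x)=\tfrac12\operatorname{dist}\big((x,0),(D\times\mathbb R)\setminus N\big)\le1,\qquad O=\{x\in D\mid h(x)>0\}\supseteq S.$$

Then $\varphi(x)=\rho(x,h(x))$ defines a continuous map $O\to S$. The homotopy $\rho(x,th(x))$ joins the identity of $S$ to $\varphi|_S$, and $\varphi|_S$ is null-homotopic by Step 1. □

**Corollary 6.2.** *Let $D\subseteq\mathbb R^n$ be a nonempty compact convex semialgebraic set, for instance a polytope. Let $f_1,\dots,f_m$ be linear fractional functions whose denominators are positive on $D$. Then $\mathrm{Min}(D|f)$, $\mathrm{WMin}(D|f)$, $\mathrm{Max}(D|f)$ and $\mathrm{WMax}(D|f)$ are contractible.*

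*Proof.* Both $f$ and $-f$ are componentwise explicitly quasiconvex [1, Example 3.6]. The four sets are semialgebraic by the Tarski–Seidenberg theorem. They are therefore locally contractible, by the local conic structure theorem [8, Theorem 9.3.6]. Apply Theorem 6.1 to $f$ and to $-f$. □

The hypothesis of local contractibility in Theorem 6.1 cannot be omitted, even for linear criteria.

*Example* 6.3. Let $\Gamma\subseteq\mathbb R^3$ be the closure of the curve

$$\{(-\cos t,\,-\sin t,\,\sin(1/t))\mid0<t\le\pi/2\}.$$

Let $D$ be its convex hull and $f(x)=(x_1,x_2)$. The frontier is a quarter circle, consisting of extreme points of $f(D)$. Consequently $\mathrm{Min}(D|f)=\mathrm{WMin}(D|f)=\Gamma$, which is not arcwise connected.

## 7. Conclusions

For continuous criteria on a compact space, the absence of nonglobal weak local minimizers in the proper subproblems is enough to make the efficient frontier an absolute retract. It also yields a "*local max - global min*" property on the topological core of the frontier. At the level of upper images, explicit quasiconvexity amounts exactly to a uniform version of this local-global property.

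Two questions are left open. First, the proof of Theorem 5.3 uses a set of probability measures as the new domain, and we do not know when a finite-dimensional domain suffices. Second, Example 4.5 shows that some compact absolute retracts are not frontiers of problems satisfying (H). A topological description of those that are would complete Theorem 3.2.
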